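# The trade-off between the largest and the total change in repairing an infeasible network

Claude

*Autonomous unpublished manuscript*

**Abstract:** An infeasible circulation network can be repaired by relaxing its arc bounds, and Ghiyasvand (2014) obtains such a repair from a scaling out-of-kilter algorithm. We determine how good the output of any repair method can be in the worst case. Our networks have no parallel arcs, opposite arcs are allowed, and every bound may be relaxed by any amount. For every $\alpha\ge1$, each network with $n$ nodes has a repair whose largest change is at most $\alpha$ times the least possible and whose total change is at most $\kappa(\alpha)n+12$ times the least possible, where $\kappa$ is an explicit function. Some networks force the second factor to be at least $\kappa(\alpha)n-4$. The same repair is within the larger of its two factors of the optimum in every symmetric norm. Hence the best factor that one repair can guarantee in all symmetric norms is $\frac23n^{2/3}+O(1)$. For planar networks it is $\sqrt n+O(1)$. The out-of-kilter repair can exceed the least largest change and the least total change by factors of order $n^2$.

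**Keywords:** network flows, infeasible networks, least infeasible flows, symmetric norms, lower bounds

## 1. Introduction

A network with lower and upper arc bounds has a feasible circulation exactly when no cut violates the condition of Hoffman (1960). If the condition fails, some bounds must be relaxed, and the size of the relaxation can be measured in several ways. McCormick (1997) studied many definitions of a least infeasible flow and showed how to compute an optimal flow for each one.

Ghiyasvand (2014) gave a polynomial implementation of the out-of-kilter method, called the MOK algorithm. Unlike the scaling algorithm of Ciupala (2005), it accepts infeasible networks. On such a network with $m$ arcs it stops at a scale $\delta^*$ and proposes a repair whose largest change is at most $\delta^*$ and whose total change is at most $m\delta^*$ (Theorem 6 of that paper). We ask how close one repair can come to the optimum in both measures, and in all other symmetric norms as well.

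Simultaneous optimization has been studied in other settings. Veinott (1971) showed that the flows on the arcs leaving one node can be balanced optimally for all symmetric convex objectives at once. Goel and Meyerson (2006) reduced simultaneous approximation to sums of largest coordinates. For covering polyhedra in dimension $m$, a factor of order $\sqrt m$ can be necessary (see Gupta, Moondra and Singh, 2023).

The closest earlier result concerns the routing of given demands in an undirected graph. Lawler and Narayanan (2009) showed that electrical flows are within $O(\sqrt m)$ of the optimum in all $\ell_q$ norms. This order is attained on a bundle of parallel paths (see also Schild, Rao and Srivastava, 2017, Example 1.1), and better bounds hold on expanders (Florescu et al., 2024). On dense graphs with $n$ nodes, the bound $\sqrt m$ is of order $n$.

We allow arbitrary finite bounds, on networks without parallel arcs, and determine the worst-case trade-off up to an additive constant. Put $P_s=\lfloor s^2/2\rfloor$ and

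$$\kappa(\alpha)=\max_{s=2,3,\dots}\ \frac2s\Big(1-\frac{\alpha}{P_s+1}\Big),\qquad \alpha\ge1. \tag{1}$$

Thus $\kappa(1)=2/3$, $\kappa(2)=2/5$, and $\kappa(\alpha)\sim\sqrt{8/(27\alpha)}$ as $\alpha\to\infty$. Suppose that the largest change may be $\alpha$ times its minimum. Then the best factor that can be guaranteed for the total change lies between $\kappa(\alpha)n-4$ and $\kappa(\alpha)n+12$. The lower bound holds for every method, whatever its running time. The upper bound is attained by a repair that can be computed in polynomial time and that also controls every symmetric norm. Balancing the two factors gives $\frac23n^{2/3}+O(1)$. The corresponding values are $\sqrt n+O(1)$ for planar networks and $\frac12\sqrt m+O(1)$ for networks with $m$ arcs.

Two classical ideas are used. The exponent $2/3$ comes from counting arcs between consecutive layers, as in Karzanov (1973) and Even and Tarjan (1975). Our repair is a sum of pieces, each bounded in both $\ell_1$ and $\ell_\infty$. This form is suggested by the $K$-divisibility theorem of interpolation theory (see Brudnyi and Krugljak, 1991). That theorem loses a constant factor, and we do not apply it. Most of our work goes into making the loss additive.

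Section 2 fixes the notation. Section 3 proves the upper bounds, and Section 4 constructs networks that match them. Section 5 compares these bounds with the repair found by the MOK algorithm.

## 2. Preliminaries

### 2.1. Notation and definitions

A *network* consists of a directed graph $D=(N,A)$ and bounds $l\le u$ in $\mathbb R^A$. Here $A$ is a nonempty set of ordered pairs of distinct nodes, so opposite arcs are allowed and parallel arcs are not. Let $n=|N|$ and $m=|A|$, and let $b$ be the largest number of arcs in a bipartite subgraph of $D$. We write $t_+=\max(t,0)$.

A *circulation* is a vector $x\in\mathbb R^A$ that conserves flow at every node. The network is *infeasible* if no circulation satisfies $l\le x\le u$.

**DEFINITION 1** *A repair is a vector $v\ge0$ in $\mathbb R^A$ such that $l-v\le x\le u+v$ for some circulation $x$.*

Once $x$ is chosen, at most one bound of each arc has to be moved. As in Ghiyasvand (2014), a relaxed lower bound is not required to be nonnegative. Arc costs have no effect on which vectors are repairs. The repairs form a nonempty polyhedron, and $\mathrm{opt}_q$ denotes the least $\ell_q$ norm of a repair.

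For $S\subseteq N$, let $\partial S$ be the set of arcs with exactly one end in $S$, and let

$$f(S)=\sum_{a\text{ leaves }S}l_a-\sum_{a\text{ enters }S}u_a .$$

A circulation carries equal amounts into and out of $S$. Hence every repair $v$ satisfies

$$f(S)\le\sum_{a\in\partial S}v_a. \tag{2}$$

### 2.2. Symmetric norms and optimal repairs

A norm on $\mathbb R^A$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**DEFINITION 2** *A repair $v$ is $\rho$-universal if $\|v\|\le\rho\|z\|$ for every repair $z$ and every symmetric norm.*

For $y\in\mathbb R^A$, let $y^*$ be the step function on $[0,\infty)$ that equals the $j$-th largest of the numbers $|y_a|$ on $[j-1,j)$ and vanishes on $[m,\infty)$. For real $k\ge0$, put $T_k(y)=\int_0^ky^*$. This quantity is a seminorm in $y$, it is concave and nondecreasing in $k$, and

$$T_k(y)\le\min(k\|y\|_\infty,\|y\|_1). \tag{3}$$

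We use two standard facts on majorization.

**THEOREM 1**

**a)** (Fan, 1951) *If $T_k(y)\le T_k(z)$ for $k=1,\dots,m$, then $\|y\|\le\|z\|$ for every symmetric norm.*

**b)** *Let $g_1,g_2$ be nonnegative nonincreasing step functions on $[0,\infty)$ with bounded support. If $\int_0^kg_1\le\int_0^kg_2$ for all $k\ge0$, then $\int g_1^q\le\int g_2^q$ for $1<q<\infty$.*

Part (b) follows from $g_2^q-g_1^q\ge qg_1^{q-1}(g_2-g_1)$, because $g_1^{q-1}$ is a nonnegative combination of indicators of intervals starting at $0$.

**LEMMA 1** *For every network there are numbers $\mu_1,\dots,\mu_m\ge0$ such that the function*

$$\Phi(k)=\sum_{K=1}^m\mu_K\min(k,K)$$

*equals the least value of $T_k$ over all repairs for $k=0,1,\dots,m$. Moreover, $\Phi(k)\le T_k(z)$ for every repair $z$ and every real $k\ge0$.*

PROOF For $k=0,\dots,m$, the least value of $T_k$ is attained. As a minimum of concave nondecreasing sequences, it is concave and nondecreasing in $k$, and it vanishes at $k=0$. Its increments therefore satisfy $\varphi_1\ge\dots\ge\varphi_m\ge0$. Put $\varphi_{m+1}=0$ and $\mu_K=\varphi_K-\varphi_{K+1}$. Then $\Phi(k)=\varphi_1+\dots+\varphi_k$, as required. The last claim holds because both sides are linear between consecutive integers and constant for $k\ge m$. $\square$

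In particular, $\sum_K\mu_K=\mathrm{opt}_\infty$ and $\sum_K\mu_KK=\mathrm{opt}_1$.

## 3. A repair for all symmetric norms

Fix a network and a number $\alpha\ge1$. In addition to (1), define

$$\kappa'(\alpha)=\max_{p=1,2,\dots}\ \frac1p\Big(1-\frac\alpha{p+1}\Big).$$

Both maxima exist and are positive. Throughout this section, $h$ is either of the following numbers:

$$h=\kappa(\alpha)\,n,\qquad\text{or}\qquad h=\kappa'(\alpha)\,b\ \text{ provided that }\alpha\ge2. \tag{4}$$

We shall show that no node potentials can certify that the desired repair does not exist. We begin with an inequality for ordered partitions of the nodes.

Let $N_0,\dots,N_L$ be a partition of $N$ into nonempty layers. *Gap* $i$ lies between $N_{i-1}$ and $N_i$. An arc $a$ with ends in $N_j$ and $N_{j'}$, where $j\le j'$, *crosses* the $g_a=j'-j$ gaps $j+1,\dots,j'$. Let $d_i$ be the number of arcs that cross gap $i$. Call gap $i$ *bridged* if some arc crosses all of the gaps $i-1$, $i$ and $i+1$.

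**LEMMA 2** *For every such partition and every $K\ge1$,*

$$\sum_{i\text{ bridged}}\min(d_i,K)\le\alpha\sum_{a\in A}(g_a-1)_++hK .$$

PROOF Let each arc with $g_a\ge2$ give $1/2$ to its first gap, $1/2$ to its last gap, and $1$ to each other gap that it crosses. If $Q_i$ is the amount received by gap $i$, then $\sum_iQ_i=\sum_a(g_a-1)_+$.

Let $p_i$ be the number of arcs that cross gap $i$ only. These are the arcs between $N_{i-1}$ and $N_i$. If gap $i$ is bridged, then $d_i\ge p_i+1$ and

$$Q_i\ge1+\tfrac12(d_i-p_i-1).$$

For any $P\ge\max(p_i,1)$ this gives $(P+1)Q_i\ge d_i\ge\min(d_i,K)$. Hence

$$\min(d_i,K)-\alpha Q_i\le K\Big(1-\frac\alpha{P+1}\Big)_+ . \tag{5}$$

For the first choice of $h$, let $s_i=|N_{i-1}|+|N_i|\ge2$. Since $p_i\le2|N_{i-1}||N_i|\le P_{s_i}$, we may take $P=P_{s_i}$. The right side of (5) is then at most $K\kappa(\alpha)s_i/2$. Summing over the bridged gaps and using $\sum_is_i\le2n$ proves the claim.

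For the second choice, take $P=\max(p_i,1)$. As $\alpha\ge2$, the right side of (5) vanishes when $p_i=0$. So it is always at most $K\kappa'(\alpha)p_i$. The arcs between consecutive layers form a bipartite subgraph, and thus $\sum_ip_i\le b$. $\square$

Now fix nonconstant node potentials $\pi\in\mathbb R^N$. Let $J$ be the interval $(\min\pi,\max\pi)$ with all the values $\pi_i$ removed. Its components are called *cells*, and $(\underline t,\overline t)$ denotes the cell that contains $t\in J$. Put

$$S_t=\{i\in N:\pi_i<t\},\qquad d(t)=|\partial S_t|,\qquad f(t)=f(S_t).$$

For an arc $a$, let $I_a$ be the open interval between the potentials of its ends, and let $\lambda_a$ be its length. Then $a\in\partial S_t$ exactly when $t\in I_a$. If $I_a$ meets a cell, it contains that cell.

**DEFINITION 3** *For $r\ge0$, let $E_r$ be the set of points $t\in J$ such that $t-\underline t<r$ and no interval $I_a$ contains $[t-r,\ \overline t+r]$.*

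Each $E_r$ is a finite union of intervals. These sets increase with $r$, the set $E_0$ is empty, and $E_r=J$ for large $r$. Lemma 3 bounds the cuts outside $E_r$, and Lemma 4 bounds those inside.

Both proofs average over a shifted grid. For $r>0$ and $\xi\in[0,r)$, let $G_\xi=(\xi+r\mathbb Z)\cap J$. We ignore the finitely many $\xi$ for which $\xi+r\mathbb Z$ contains a node potential. Every bounded measurable function $g$ on $J$ satisfies

$$\int_Jg(t)\,dt=\int_0^r\sum_{t\in G_\xi}g(t)\,d\xi. \tag{6}$$

**LEMMA 3** *For every $r\ge0$ and $K\ge1$,*

$$\int_{J\setminus E_r}\min(d(t),K)\,dt\le\alpha\sum_{a\in A}(\lambda_a-r)_++hKr .$$

PROOF For $r=0$, the claim follows from $\int_Jd(t)\,dt=\sum_a\lambda_a$. Let $r>0$, fix $\xi$, and put $\nu_a=|G_\xi\cap I_a|$. If $\lambda_a\le r$, then $\nu_a\le1$, and otherwise $\nu_a\ge1$. By (6),

$$\int_0^r(\nu_a-1)_+\,d\xi=(\lambda_a-r)_+ .$$

It therefore suffices to prove

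$$\sum_{t\in G_\xi\setminus E_r}\min(d(t),K)\le\alpha\sum_a(\nu_a-1)_++hK. \tag{7}$$

Call a point of $G_\xi$ *leading* if it is the smallest grid point in its cell. The leading points $t_1<\dots<t_L$ lie in distinct cells. They therefore divide the nodes, by potential, into nonempty layers $N_0,\dots,N_L$. An arc $a$ crosses gap $i$ exactly when $t_i\in I_a$, so $d_i=d(t_i)$.

An interval $I_a$ that contains a grid point also contains the leading point of the same cell. Hence

$$(\nu_a-1)_+=(g_a-1)_++(\nu_a-g_a). \tag{8}$$

The points that are not leading contribute at most $\sum_a(\nu_a-g_a)$ to the left side of (7).

A leading point $t_i$ satisfies $t_i-\underline{t_i}<r$. If $t_i\notin E_r$, then some $I_a$ must contain $[t_i-r,\ \overline{t_i}+r]$. This interval contains a grid point below the cell of $t_i$ and a grid point above it. So $I_a$ contains leading points on both sides of $t_i$, and gap $i$ is bridged. By Lemma 2, the leading points contribute at most $\alpha\sum_a(g_a-1)_++hK$. Together with (8) and $\alpha\ge1$, this proves (7). $\square$

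**LEMMA 4** *For $M\subseteq\{1,\dots,m\}$, define*

$$F_M(t)=\Big(f(t)-\sum_{K\in M}\mu_K\min(d(t),K)\Big)_+ .$$

*Then, for every $r>0$,*

$$\int_{E_r}F_M(t)\,dt\le3r\sum_{K\notin M}\mu_KK .$$

PROOF Fix $\xi$, and let $\tau_1<\tau_2<\cdots$ be the points of $G_\xi\cap E_r$. We claim that no $I_a$ contains four consecutive points $\tau_i,\dots,\tau_{i+3}$.

Suppose that one does. Since $\tau_{i+2}\in E_r$, we have $\underline{\tau_{i+2}}>\tau_{i+2}-r\ge\tau_{i+1}$. Thus $\overline{\tau_{i+1}}<\tau_{i+2}$, and

$$[\tau_{i+1}-r,\ \overline{\tau_{i+1}}+r]\subseteq[\tau_i,\tau_{i+3}]\subseteq I_a .$$

This contradicts $\tau_{i+1}\in E_r$, and the claim follows.

Divide the points $\tau_i$ into three classes according to $i \bmod 3$. Let $X$ consist of the points of one class at which $F_M>0$. By the claim, the sets $\partial S_t$ with $t\in X$ are pairwise disjoint. Let $k=\sum_{t\in X}d(t)\le m$. Applying (2) to a repair that minimizes $T_k$ gives

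$$\sum_{t\in X}f(t)\le\Phi(k).$$

Also $\sum_{t\in X}\min(d(t),K)\ge\min(k,K)$ for every $K$. Therefore

$$\sum_{t\in X}F_M(t)\le\Phi(k)-\sum_{K\in M}\mu_K\min(k,K)\le\sum_{K\notin M}\mu_KK .$$

Add these inequalities for the three classes and apply (6). $\square$

**THEOREM 2** *Let $\alpha\ge1$, let $h$ be as in (4), and put $\gamma=h+12$. The network has a repair $v$ with all of the following properties.*

**a)** $\|v\|_\infty\le\alpha\,\mathrm{opt}_\infty$ *and* $\|v\|_1\le\gamma\,\mathrm{opt}_1$.

**b)** $\|v\|_q\le\alpha^{1-1/q}\gamma^{1/q}\,\mathrm{opt}_q$ *for* $1<q<\infty$.

**c)** *$v$ is $\max(\alpha,\gamma)$-universal.*

PROOF Define

$$B_K=\{y\in\mathbb R^A:\|y\|_\infty\le\alpha,\ \|y\|_1\le\gamma K\},\qquad C=\{y:l\le y\le u\}+\sum_{K=1}^m\mu_KB_K .$$

We first show that the compact convex set $C$ contains a circulation. Suppose that it does not. Then some vector $w$ is orthogonal to all circulations and satisfies $w\cdot y>0$ for all $y\in C$. Such a vector has the form $w_{ij}=\pi_j-\pi_i$, with $\pi$ nonconstant. We use the notation above for these potentials, so that $\lambda_a=|w_a|$.

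The minimum of $w\cdot y$ over $l\le y\le u$ is

$$\sum_a\big((w_a)_+l_a-(-w_a)_+u_a\big)=\int_Jf(t)\,dt .$$

By linear programming duality, for each $K$ there is a number $r_K\ge0$ with

$$\max_{y\in B_K}w\cdot y=\gamma Kr_K+\alpha\sum_a(\lambda_a-r_K)_+ .$$

Since $B_K=-B_K$, the positivity of $w\cdot y$ on $C$ means that

$$\int_Jf(t)\,dt>\sum_K\mu_K\Big(\gamma Kr_K+\alpha\sum_a(\lambda_a-r_K)_+\Big). \tag{9}$$

For $j\in\mathbb Z$, put $M_j=\{K:r_K\le2^{j-1}\}$. Given $t\in J$, let $j(t)$ be the least integer $j$ with $t\in E_{2^j}$. It exists because $t\in E_r$ for large $r$, while $t\notin E_r$ for $r\le t-\underline t$. If $K\in M_{j(t)}$, then $t\notin E_{r_K}$, since the sets $E_r$ increase with $r$. Hence

$$
\begin{aligned}
f(t)&\le\sum_{K\in M_{j(t)}}\mu_K\min(d(t),K)+F_{M_{j(t)}}(t)\\
&\le\sum_{K:\ t\notin E_{r_K}}\mu_K\min(d(t),K)+\sum_{j:\ t\in E_{2^j}}F_{M_j}(t).
\end{aligned}
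$$

We integrate over $J$. By Lemma 3, the first sum contributes at most

$$\sum_K\mu_K\Big(hKr_K+\alpha\sum_a(\lambda_a-r_K)_+\Big).$$

By Lemma 4, the second sum contributes at most

$$\sum_{j\in\mathbb Z}3\cdot2^j\sum_{K\notin M_j}\mu_KK
=3\sum_K\mu_KK\sum_{j:\ 2^j<2r_K}2^j
\le12\sum_K\mu_KKr_K .$$

As $\gamma=h+12$, these two bounds contradict (9).

So there is a circulation $x=y^0+\sum_K\mu_Ky^K$ with $l\le y^0\le u$ and $y^K\in B_K$. The vector $v$ given by $v_a=|x_a-y^0_a|$ is a repair. By (3), for all real $k\ge0$,

$$T_k(v)\le\sum_K\mu_K\min(\alpha k,\gamma K)=\gamma\,\Phi(\alpha k/\gamma). \tag{10}$$

Taking $k=1$ and $k=m$ gives (a).

Let $z$ be any repair. By (10) and Lemma 1,

$$\int_0^kv^*\le\gamma\,T_{\alpha k/\gamma}(z)=\int_0^k\alpha\,z^*(\alpha t/\gamma)\,dt .$$

Theorem 1(b) now gives $\|v\|_q^q\le\alpha^{q-1}\gamma\|z\|_q^q$, which proves (b).

Finally, (10) implies $T_k(v)\le\max(\alpha,\gamma)\Phi(k)\le\max(\alpha,\gamma)T_k(z)$. So (c) follows from Theorem 1(a). $\square$

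For rational $l$, $u$ and $\alpha$, such a repair can be found in polynomial time by the linear programming approach of Goel and Meyerson (2006). For $v\ge0$ and $k=1,\dots,m$,

$$T_k(v)=\min_{\theta\ge0}\Big(k\theta+\sum_a(v_a-\theta)_+\Big).$$

Hence each $\Phi(k)$ is the value of a linear program. One further linear program finds a repair that satisfies (10) for $k=1,\dots,m$. By the concavity of $\Phi$, it satisfies (10) for all real $k\ge0$.

Requiring integer changes costs at most one more unit.

**COROLLARY 1** *Suppose that $l$ and $u$ are integral and that $v$ is a $\rho$-universal repair. Then there is an integral repair $v'\le\lceil v\rceil$ such that $\|v'\|\le(\rho+1)\|z\|$ for every integral repair $z$ and every symmetric norm.*

PROOF Let $x$ be a circulation with $l-v\le x\le u+v$. It is a convex combination of integral circulations lying between $\lfloor x\rfloor$ and $\lceil x\rceil$. The distance from a number to $[l_a,u_a]$ is linear between consecutive integers, with slope $0$ or $\pm1$. So the violations of one of these circulations form an integral repair $v'\le\lceil v\rceil$ with $\|v'\|_1\le\|v\|_1$.

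Let $k\in\{1,\dots,m\}$. If $z$ has at least $k$ nonzero entries, then $T_k(v')\le T_k(v)+k\le(\rho+1)T_k(z)$. Otherwise, $T_k(v')\le\|v\|_1\le\rho\|z\|_1=\rho T_k(z)$. Apply Theorem 1(a). $\square$

## 4. Lower bounds for every repair method

The examples in this section offer a choice between changing one arc by a large amount and changing many arcs by a small amount. They generalize the bundle of parallel paths mentioned in the Introduction.

**DEFINITION 4** *Let $p,L\ge1$. A $(p,L)$-ladder is a network built as follows. Take layers $N_0,\dots,N_L$ with exactly $p$ arcs, of either direction, between each two consecutive layers. Every node of $N_1,\dots,N_{L-1}$ must meet equally many arcs on its two sides. All these arcs have $l=u=0$. Add two nodes $o$ and $o'$. Add arcs with bounds $[0,p+1]$ from $o$ to each node of $N_0$ and from each node of $N_L$ to $o'$. Finally, add a return arc $(o',o)$ with $l=u=p+1$.*

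**LEMMA 5** *A $(p,L)$-ladder is infeasible, and each of its repairs $v$ satisfies*

$$\frac1{p+1}\cdot\frac{\|v\|_\infty}{\mathrm{opt}_\infty}+\frac1L\cdot\frac{\|v\|_1}{\mathrm{opt}_1}\ge1. \tag{11}$$

PROOF For $i=1,\dots,L$, the set $S=N_i\cup\dots\cup N_L\cup\{o'\}$ has $f(S)=p+1$. So the network is infeasible. The set $\partial S$ consists of the return arc and the arcs between $N_{i-1}$ and $N_i$. Averaging (2) over these $L$ sets gives

$$\|v\|_\infty+\|v\|_1/L\ge p+1 .$$

The zero circulation violates only the return arc, so $\mathrm{opt}_1\le p+1$.

Next, put flow $1$ on each arc between layers that points towards $N_L$, and flow $-1$ on each one that points towards $N_0$. Flow is conserved in the inner layers. Complete this to a circulation through $o$ and $o'$. The return arc then carries $p$, and the other added arcs are within their bounds. So $\mathrm{opt}_\infty\le1$. The three inequalities together give (11). $\square$

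Adding isolated nodes, or isolated arcs with zero bounds, does not affect the lemma.

**THEOREM 3** *For every $n\ge2$ and $\alpha\ge1$, there is an infeasible network with $n$ nodes in which every repair $v$ with $\|v\|_\infty\le\alpha\,\mathrm{opt}_\infty$ satisfies*

$$\|v\|_1\ge(\kappa(\alpha)n-4)\,\mathrm{opt}_1 .$$

PROOF Let $s$ attain the maximum in (1). If $2n/s\le4$, then $\kappa(\alpha)n\le4$, and any infeasible network will do. Otherwise, put

$$L=2\Big\lfloor\frac{n-2}s\Big\rfloor-1\ \ge\ \frac{2(n-1-s)}s-1\ \ge\ \frac{2n}s-4>0. \tag{12}$$

Take $L+1$ layers whose sizes alternate between $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. They use at most $n-2$ nodes. Join each node to each node of the next layer by two opposite arcs. This gives a ladder with $p=2\lfloor s/2\rfloor\lceil s/2\rceil=P_s$, which we pad to $n$ nodes. By (11) and (12),

$$\frac{\|v\|_1}{\mathrm{opt}_1}\ge L\Big(1-\frac\alpha{P_s+1}\Big)\ge\kappa(\alpha)n-4. \qquad\square$$

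Theorems 2 and 3 differ by $16$ for all $n$ and $\alpha$. For example, if the largest change must be exactly minimal, the best guarantee for the total change is $\frac23n+O(1)$. If it may be twice the minimum, the best guarantee is $\frac25n+O(1)$.

We now balance the two factors. For a class of networks, let $\rho^*$ be the least $\rho$ such that every infeasible network in the class has a $\rho$-universal repair.

**THEOREM 4** *Let $n\ge2$ and $m\ge4$.*

**a)** *For networks with $n$ nodes, $\ \frac23n^{2/3}-5\le\rho^*\le\frac23n^{2/3}+13$.*

**b)** *For planar networks with $n$ nodes, $\ \sqrt n-4\le\rho^*\le\sqrt n+13$.*

**c)** *For networks with $m$ arcs, $\ \frac12\sqrt m-1\le\rho^*\le\frac12\sqrt m+13$.*

*The lower bounds hold even if only the norms $\ell_1$ and $\ell_\infty$ are considered.*

PROOF For $X,Y>0$, put $H(X,Y)=(1/X+1/Y)^{-1}$. This function increases in both arguments, and $H(X,Y+1)\le H(X,Y)+1$. Also, $X(1-\alpha/Y)-\alpha$ has the same sign as $H(X,Y)-\alpha$.

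We first prove the upper bounds. By the inequality of arithmetic and geometric means,

$$\theta(s):=\frac s{2n}+\frac2{s^2}=\frac s{4n}+\frac s{4n}+\frac2{s^2}\ge\frac32n^{-2/3},$$

with equality at $s_0=2n^{1/3}$. Let $\alpha=\frac23n^{2/3}+1$. For every $s\ge2$,

$$H(2n/s,P_s+1)\le1/\theta(s)+1\le\alpha .$$

Hence $\kappa(\alpha)n\le\alpha$, and Theorem 2(c) gives the upper bound in (a).

Next, suppose that $b\le B$ and $B\ge4$, and let $\alpha=\frac12\sqrt B+1\ge2$. For every $p\ge1$,

$$H(B/p,p+1)\le H(B/p,p)+1\le\alpha .$$

Hence $\kappa'(\alpha)b\le\alpha$, and there is a $(\frac12\sqrt B+13)$-universal repair. For (c), take $B=m$. For (b), take $B=4n$: a simple bipartite planar graph on $n$ nodes has at most $2n$ edges, and each edge accounts for at most two arcs.

We turn to the lower bounds. Every repair has ratio at least $1$ in each norm, so we may assume that the claimed bound exceeds $1$.

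(a) Let $s=\lceil s_0\rceil$. We have $\theta'(s_0)=0$, and $\theta''\le\frac34n^{-4/3}$ on $[s_0,\infty)$. Thus $\theta(s)\le\frac32n^{-2/3}+\frac38n^{-4/3}$. Since $P_s+1\ge s^2/2$,

$$H(2n/s,P_s+1)\ge\frac1{\theta(s)}\ge\frac23n^{2/3}-\frac16=:\alpha .$$

So $\kappa(\alpha)n\ge\alpha$. In the network of Theorem 3, every repair has $\ell_\infty$ ratio greater than $\alpha$ or $\ell_1$ ratio at least $\alpha-4$.

(b) By (11), every repair of a $(p,L)$-ladder has ratio at least $H(p+1,L)$ in one of the two norms. Choose an odd integer $s$ with $\sqrt n\le s<\sqrt n+2$, and define $L$ by (12). Then $L\ge2\sqrt n-8>0$.

Draw $L+1$ layers as columns whose sizes alternate between $(s-1)/2$ and $(s+1)/2$. Join each two consecutive columns by a zigzag path from the top node of the larger column to its bottom node. Replace each of the $s-1$ edges of this path by two opposite arcs. Every node of an inner column meets equally many arcs on its two sides.

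Place $o$ to the left and $o'$ to the right, and draw the return arc above the columns. We obtain a planar ladder on at most $n$ nodes with $p+1=2s-1\ge2\sqrt n-1$. Therefore $H(p+1,L)\ge\sqrt n-4$.

(c) Here $m>16$. Join two nodes by $p=\lfloor\sqrt m\rfloor$ internally disjoint paths, each with $L=\lfloor(m-3)/p\rfloor\ge\sqrt m-2$ arcs. The resulting ladder has $pL+3\le m$ arcs, and $H(p+1,L)\ge\frac12\sqrt m-1$. $\square$

## 5. Comparison with the repair of the MOK algorithm

We recall how the algorithm of Ghiyasvand (2014) acts when all costs are zero. It starts from $x=0$ and zero potentials, with a scale $\beta$ equal to the largest absolute bound. Each phase halves $\beta$ and treats the arcs whose bounds are violated by more than $\beta$.

For such an arc, the algorithm looks for a correcting cycle in the active network. An arc $a$ may be traversed forwards there if $x_a\le u_a$, and backwards if $x_a\ge l_a$. If there is no such cycle, the algorithm reports infeasibility, because all reduced costs are zero and no potential change is available. The scale $\delta^*$ is then the last one that was achieved, and the repair moves each violated bound to the flow on its arc.

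**THEOREM 5** *For every even $n\ge4$, there is an infeasible network with $n$ nodes, integral bounds and zero costs on which the repair $v$ of the MOK algorithm satisfies*

$$\|v\|_\infty\ge\frac{n^2}6\,\mathrm{opt}_\infty\qquad\text{and}\qquad\|v\|_1\ge\frac{n(n-2)}6\,\mathrm{opt}_1 .$$

PROOF Let $k=n/2$ and $U=k^2$. Divide the nodes into sets $X$ and $Y$ of size $k$, and choose $i_0\in X$ and $j_0\in Y$. Every ordered pair of distinct nodes inside $X$ or inside $Y$ is an arc with bounds $[U,2U]$. Every pair in $X\times Y$ is an arc with bounds $[1,2U]$, except that $(i_0,j_0)$ has $l=u=2U$. No arc enters $X$, so the network is infeasible.

The initial scale is $2U$, and the first phase has $\beta=U$. Only $(i_0,j_0)$ is violated by more than $\beta$. All lower bounds are positive, so no arc can be traversed backwards, and $i_0$ cannot be reached from $j_0$. The algorithm stops with $x=0$ and $\delta^*=2U$. Its repair is $v=l$, which has

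$$\|v\|_\infty=2k^2,\qquad\|v\|_1\ge2k(k-1)k^2 .$$

Now put flow $2U-2$ on $(i_0,j_0)$ and flow $-2$ on the other arcs from $X$ to $Y$. Put flow $U+2k\le2U$ on the arcs $(i,i_0)$ with $i\in X\setminus\{i_0\}$ and on the arcs $(j_0,j)$ with $j\in Y\setminus\{j_0\}$. Put flow $U$ on all remaining arcs.

Node $i_0$ sends $2k(k-1)$ to $Y$, and every other node of $X$ sends $-2k$. The flows inside $X$ balance these amounts, and the same holds for $Y$. So this is a circulation. It violates the bounds of $(i_0,j_0)$ by $2$, those of the other $k^2-1$ arcs from $X$ to $Y$ by $3$, and no others. Hence $\mathrm{opt}_\infty\le3$ and $\mathrm{opt}_1\le3k^2$, and both inequalities follow. $\square$

The MOK repair can thus miss both optima by factors of order $n^2$. By Theorem 4, both factors can be reduced together to $\frac23n^{2/3}+13$, and no method can guarantee less than $\frac23n^{2/3}-5$ for both.
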